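# How Many Thresholds Does a Low-Priority Customer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an observable M/M/1 queue with two preemptive priority classes, D'Andrea and Scarsini showed that a low-priority customer stays exactly when the number of high-priority customers is at most a threshold. We show that this structure survives if there are $c$ servers, and if priority is non-preemptive, but not if both changes are made. Without preemption, fix the numbers of low-priority customers in service and waiting ahead, and let the high-priority queue grow. The equilibrium decision then switches at most $c$ times. For every $c\ge2$ there are parameters for which a customer leaves a short queue, stays in a longer one, and leaves a still longer one. For large $c$ there are parameters with at least $\frac16\sqrt{\log c/\log\log c}$ switches, governed by a Laguerre polynomial. Additional high-priority customers can also divide a low-priority customer's expected wait by a factor arbitrarily close to $(1+\frac1{c-1})^{c-1}$. In all our examples, low-priority service is much slower than high-priority service.

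## 1 Introduction

### 1.1 The Problem

A patient with a minor complaint sits in an emergency department and watches more urgent cases arrive. It seems evident that each of them is bad news, and that she should leave once there are too many. D'Andrea and Scarsini (2025) proved this for one server and preemptive priority, with arbitrary class-dependent service rates. Their recursion, their stability theorem and their linear bounds all describe the resulting threshold.

An emergency department, however, has several physicians, and a treatment is rarely interrupted. We ask whether a threshold still exists in such a system and, if it does not, how many thresholds are needed.

### 1.2 Our Contribution

We keep the customers, payoffs and information of D'Andrea and Scarsini (2025), but allow $c$ servers and non-preemptive priority of class $A$ over class $B$. The equilibrium is unique under their tie-breaking convention. Consider a $B$-customer, and increase the number of waiting $A$-customers while the rest of his state is fixed. Let $\tau^*(c)$ be the largest number of times his decision can change, over all parameters. We prove that

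$$\tau^*(1)=1,\qquad \tau^*(2)=2,\qquad \frac16\sqrt{\frac{\log c}{\log\log c}}\le\tau^*(c)\le c,$$

where the lower bound holds for all large $c$. With preemption, one threshold suffices for every $c$. Without it, one threshold is insufficient for every $c\ge2$, and no fixed number suffices for all $c$.

The reason is that waiting $A$-customers can help. They keep a slow $B$-customer from occupying a server at a bad moment. For every $c\ge2$ and suitable parameters, they divide the expected wait of the next $B$-customer by a factor arbitrarily close to

$$\gamma_c:=\Bigl(1+\frac1{c-1}\Bigr)^{c-1},$$

which increases from $2$ to $e$.

We do not determine the exact growth of $\tau^*$, nor whether $\gamma_c$ is the largest possible factor. The example with many thresholds has extreme parameters and very small payoffs at stake. Its purpose is to limit the structural theorems that can hold.

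### 1.3 Related Literature

Threshold equilibria in observable queues go back to Naor (1969) and, for several servers, to Knudsen (1972). Hassin and Haviv (2003) and Hassin (2016) survey the field.

The closest papers are Afèche and Sarhangian (2026) and D'Andrea and Scarsini (2025). The former characterized rational abandonment for two priority classes with a common service rate, and identified its last-come, first-abandon structure. The latter allowed different service rates. Our reduction of the game to a stopping problem follows these two papers.

Economou and Manou (2013) studied reverse-threshold strategies in a clearing system with an unobserved environment. Avrachenkov and Yechiali (2026) studied when thresholds are equilibria in a queue with a random environment. In such models the queue length is a signal about something hidden. In ours the whole state is observed.

Non-preemptive multi-server queues without strategic customers were analyzed by Davis (1966) for equal service rates, and by Gail et al. (1988) for different ones. Graham (1969) showed that shortening jobs can lengthen a deterministic multiprocessor schedule. Theorem 4.2(ii) is an anomaly of this kind that survives averaging over exponential times.

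Our upper bound adapts the principle that one-dimensional diffusion creates no new oscillations (Karlin, 1968; Matano, 1982). Our lower bound uses Sonin's method for comparing successive extrema (Szegő, 1975, Section 7.31).

### 1.4 Organization of the Paper

Section 2 presents the model. Section 3 describes the equilibrium and proves the upper bound. Section 4 shows that one threshold is not enough, and Section 5 proves the lower bound. Auxiliary results are in the appendices.

### 1.5 Notation

We write $x^+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, and $(k)_l=k(k+1)\cdots(k+l-1)$, with $(k)_0=1$. Constants implied by $O(\cdot)$ are absolute.

## 2 The Model

### 2.1 One Server with Preemption

Customers of class $\theta\in\{A,B\}$ arrive in a Poisson stream of rate $\lambda_\theta$ and have exponential service times of rate $\mu_\theta$, all independent. They pay $C_\theta$ per unit of time in the system and earn $R_\theta$ on completing service. Class $A$ has priority, and each class is served in order of arrival.

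Customers observe the system and may balk or renege. After each change of configuration, decisions are taken from the back of the queue to the front. An indifferent customer stays. An *equilibrium* is a Markov perfect equilibrium with these conventions.

For one server and preemption, D'Andrea and Scarsini (2025, Theorem 3.2) proved that there is a weakly decreasing function $K$ with the following property. A $B$-customer with $n_A$ and $n_B$ customers of the two classes ahead of him stays if and only if

$$n_A\le K(n_B).\tag{2.1}$$

### 2.2 Several Servers without Preemption

Now let there be $c$ identical servers, and let no service be preempted. A server who becomes free takes the first waiting $A$-customer or, if there is none, the first waiting $B$-customer. We assume

$$r_\theta:=R_\theta/C_\theta-1/\mu_\theta>0.$$

Then an arrival who finds an idle server joins, and nobody leaves during service. In units of $C_\theta$, a customer pays $1$ per unit of waiting time and earns $r_\theta$ on entering service. We write $r$ for $r_B$.

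The *state* of a waiting customer is $(j,a,b)$. Here $j$ is the number of $B$-customers in service, so that $c-j$ servers work on class $A$. The numbers $a$ and $b$ count the $A$- and $B$-customers waiting ahead of him. We follow a tagged $B$-customer, called Boris.

## 3 Equilibrium

Let $w(j,a)$ be the expected wait of an $A$-customer in state $(j,a,0)$ if nobody reneges, with $w(\cdot,-1)=0$. Put

$$N_j:=\#\{a\ge0: w(j,a)\le r_A\}.$$

This number is finite and tends to infinity with $r_A$.

**Lemma 3.1.** *If nobody ahead of her reneges, an $A$-customer stays if and only if $a<N_j$. Moreover, $N_{j-1}\ge N_j-1$.*

*Proof.* The wait is the $(a+1)$-st point in the union of $c$ independent streams of completions. Of these, $c-j$ are Poisson with rate $\mu_A$. The other $j$ have a first point at rate $\mu_B$ and are Poisson with rate $\mu_A$ afterwards. Clearly $w(j,a-1)<w(j,a)$. Shifting one stream of the second kind so that its first point is at time $0$ gives $w(j-1,a-1)<w(j,a)$. This proves the last claim, and shows that $w$ strictly decreases at each transition.

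We check by induction on $a$ that the optimal payoff is $(r_A-w)^+$. If $w'$ is the value of $w$ after the next transition, staying yields

$$r_A-w+\mathsf E(w'-r_A)^+.$$

Since $w'<w$, this equals $r_A-w$ if $w\le r_A$, and is negative otherwise. ∎

Thus $a\le N_j$ at all times, and we consider only such states. If nobody reneges, Boris's state $s=(j,a,b)$ moves as follows.

| Event | Rate | New state if $a>0$ | New state if $a=0$ |
|---|---|---|---|
| $A$-arrival | $\lambda_A\mathbf 1\{a<N_j\}$ | $(j,a+1,b)$ | $(j,1,b)$ |
| $A$-completion | $(c-j)\mu_A$ | $(j,a-1,b)$ | $(j+1,0,b-1)$ |
| $B$-completion | $j\mu_B$ | $(j-1,a-1,b)$ | $(j,0,b-1)$ |

Call these rates $q(s,s')$ and their sum $q(s)$. Boris enters service at the time $T$ when $b$ reaches $-1$. Define $W(s):=\mathsf E_sT$ and

$$V(s):=\sup_\sigma \mathsf E_s\bigl[r\mathbf 1\{T\le\sigma\}-\sigma\wedge T\bigr],\tag{3.1}$$

where $\sigma$ ranges over stopping times. Then $V=r$ when $b=-1$. In the other states $V=U^+$, where the payoff $U$ from staying satisfies

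$$q(s)U(s)=-1+\sum_{s'}q(s,s')V(s').\tag{3.2}$$

We have $(r-W)^+\le V\le r$. Both $U$ and $V$ are nondecreasing and $1$-Lipschitz in $r$.

Suppose that entering service requires $p$ jumps of a counting process of intensity at most $\nu$. Then $\nu\,\mathsf E[\sigma\wedge T]\ge p\,\mathsf P(T\le\sigma)$ for every $\sigma$, so

$$V(s)\le(r-p/\nu)^+.\tag{3.3}$$

**Proposition 3.2.** *There is a unique equilibrium. In it, $A$-customers stay if and only if $a<N_j$. A $B$-customer in state $s$ stays if and only if $U(s)\ge0$, and his payoff is $V(s)$.*

*Proof.* The chains started at $(j,a,b)$ and $(j,a,b+1)$ can share their first two coordinates until the former is absorbed. Hence

$$U(j,a,b+1)\le U(j,a,b).\tag{3.4}$$

Both classes are handled by induction on the number of customers of the same class waiting ahead. We give the argument for class $B$. For class $A$, which is treated first, Lemma 3.1 replaces (3.4).

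Suppose that the stated rule is the unique best reply, with payoff $V$, when fewer than $b$ customers of class $B$ wait ahead. Consider the state $(j,a,b)$. If $b=0$ or $U(j,a,b-1)\ge0$, nobody ahead leaves, and the next transition follows the table.

Otherwise, let $b'<b$ be the least index with $U(j,a,b')<0$. If Boris stays, the departures ahead put him in state $(j,a,b')$, where staying has negative payoff. So he leaves, which agrees with the rule by (3.4).

Boris therefore faces problem (3.1) with stopping imposed in some states where it is optimal anyway. His value is $V$, and tie-breaking makes the stated rule his unique best reply. ∎

Let $\tau(j,b)$ be the number of $a\in\{1,\dots,N_j\}$ for which Boris's decisions in $(j,a-1,b)$ and $(j,a,b)$ differ. Then $\tau^*(c)$ is the supremum of $\tau(j,b)$ over $j$, $b$ and all parameters.

**Theorem 3.3.** *For all parameters, $\tau(j,b)\le\min\{j+1,c\}$. If $c=1$ or $j=0$, Boris stays if and only if $a\le K(j,b)$, for a function $K$ that is weakly decreasing in $b$.*

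*Proof.* Fix $b$. In a state with $U=0$, Boris is served with positive probability, so raising $r$ makes $U$ positive. A small enough increase preserves the finitely many negative values of $U(\cdot,\cdot,b)$. We may therefore assume that he stays exactly when $V>0$.

Put $v_j(a):=V(j,a,b)$ for $0\le a\le N_j$. For $j<c$, extend this sequence by $v_j(-1):=V(j+1,0,b-1)$. For $0\le a\le N_j$, equation (3.2) reads

$$q(s)U(s)=-1+\lambda_A\mathbf 1\{a<N_j\}v_j(a+1)+(c-j)\mu_Av_j(a-1)+j\mu_Bv_{j-1}(a-1),\tag{3.5}$$

where terms with coefficient zero are omitted.

A *zigzag of length $m\ge1$* for a sequence $f$ consists of points $a_0<\dots<a_m$ such that the increments $f(a_i)-f(a_{i-1})$ strictly alternate in sign and the last one is positive. Call $a_i$ a *peak* if $m-i$ is even, and a *trough* otherwise. Let $Z(f)$ be the greatest length of a zigzag, with $Z(f)=0$ if $f$ is weakly decreasing.

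Suppose $Z(v_j)\ge1$. Among the longest zigzags of $v_j$, choose one that maximizes $\sum_i|v_j(a_i)-v_j(a_{i-1})|$. Each peak is then a weak local maximum of $v_j$, since otherwise we could move it to a neighboring point and increase the sum. Likewise, each trough is a weak local minimum. At a peak $a\ge0$ we have $v_j(a)>0$, and so $v_j(a)=U(j,a,b)$.

For $j=0$, (3.5) makes $U$ strictly smaller than an average of the neighboring values of $v_0$. This is impossible at the peak $a_m$. Hence $Z(v_0)=0$.

For $j\ge1$, put

$$g(a):=v_{j-1}(a-1)-\frac1{j\mu_B},\qquad 0\le a\le N_j,$$

which is well defined by Lemma 3.1. By (3.5), $U(j,a,b)$ is a weighted average of $g(a)$ and the neighboring values of $v_j$, with positive weight on $g(a)$. Therefore $g(a)\ge v_j(a)$ at every peak $a\ge0$. Since $v_j(a)\ge U(j,a,b)$, we also get $g(a)\le v_j(a)$ at every trough $a\ge0$.

So $g$ alternates in the same way as $v_j$ along the nonnegative points of the zigzag. At most one point is negative, and none is when $j=c$. Consequently,

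$$Z(v_j)\le Z(v_{j-1})+1\quad(1\le j<c),\qquad Z(v_c)\le Z(v_{c-1}).$$

This gives $Z(v_j)\le\min\{j,c-1\}$.

Finally, choose one point in each maximal interval on which the decision is constant. Along these points $v_j$ has $\tau(j,b)$ alternating increments. Dropping the last one if it is negative shows that $\tau(j,b)\le Z(v_j)+1$. If $c=1$ or $j=0$, then $Z(v_j)=0$, so $v_j$ is weakly decreasing. Monotonicity of $K$ follows from (3.4). ∎

Thus removing preemption alone does not destroy the threshold. Adding servers alone does not either, by a routine extension of the coupling of D'Andrea and Scarsini (2025).

**Proposition 3.4.** *Suppose instead that priority is preemptive, so that the first $c$ customers in priority order are always in service. Then the equilibrium has the form (2.1) for every $c$.*

*Proof.* Class $A$ ignores class $B$ and uses a threshold, so $n_A$ is a birth–death chain. If nobody ahead of Boris reneges, $n_B$ decreases at rate $\mu_B\min\{n_B,(c-n_A)^+\}$, and Boris completes service at rate $\mu_B\mathbf 1\{n_A+n_B<c\}$.

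Take two uniformized copies with $n_A\le n_A'$ and $n_B\le n_B'$. These rates allow a coupling that preserves both inequalities and in which Boris finishes no later in the first copy. There he can imitate any stopping rule of the second. Hence the set of states in which he stays is closed under decreasing either coordinate. The induction in Proposition 3.2 identifies this rule with the equilibrium. ∎

*Remark 3.5.* If $\mu_A=\mu_B=\mu$ in the non-preemptive model, then $j$ is irrelevant, and $(a,b)$ moves as in Section 2.1 with service rate $c\mu$. The known equal-rate characterization applies unchanged. Counterexamples therefore require different service rates.

## 4 Failure of the Threshold Structure

It is convenient to compute in the *patient system*, in which every $N_j$ is infinite. Let $D\le j+b$ be the number of $B$-completions in $[0,T]$. The following lemma is proved in Appendix B.

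**Lemma 4.1.** *Suppose $\rho_A:=\lambda_A/\mu_A<c$. In the patient system,*

$$(c-\rho_A)W(j,a,b)=\frac{a+b+1}{\mu_A}+\Bigl(\frac1{\mu_B}-\frac1{\mu_A}\Bigr)\mathsf E D.\tag{4.1}$$

*As $r_A\to\infty$, the values of $U$, $V$ and $W$ in each fixed state converge to those of the patient system.*

Suppose that one server works on class $A$, the others hold slow $B$-customers, and one more $B$-customer, Bianca, waits ahead of Boris. If no $A$-customer is waiting, Bianca soon takes the remaining server, and a large backlog of $A$-customers forms ahead of Boris. A moderate $A$-queue holds her back until a second server is released. Then she and Boris both enter almost at once.

**Theorem 4.2.** *Fix $c\ge2$ and $\varepsilon>0$. Let $\mu_B=1$, $\lambda_A=\mu_A=M$, and $a_M=\lceil M^{2/3}\rceil$. If $M$ is large enough, and $r_A$ is large enough given $M$, the following hold.*

*(i) For some $r$ and some $0<a<a'\le N_c$,*
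$$U(c,0,1)<0,\qquad U(c,a,1)>0,\qquad U(c,a',1)<0.$$

*(ii) $W(c-1,0,1)\ge(\gamma_c-\varepsilon)\,W(c-1,a_M,1)$.*

*(iii) For $r=r_0:=\frac1c+\frac1{c-1}$, we have $V(c-1,0,1)\le\varepsilon$ and $V(c-1,a_M,1)\ge\frac1c-\varepsilon$.*

When $r$ is large, neither Bianca nor Boris reneges, so (ii) compares equilibrium waiting times. In (iii), $1/c$ is at least a third of the net reward $r_0$.

*Proof.* By Lemma 4.1 it suffices to work in the patient system, with $\varepsilon/2$ in place of $\varepsilon$. All limits are as $M\to\infty$.

While $k$ servers work on class $A$, the $A$-queue is a random walk with up-rate $M$ and down-rate $kM$. A step to $-1$ means that a $B$-customer enters service. The next $B$-completion occurs after an independent exponential time $E_k$ of rate $c-k$. We use two standard facts:

- On bounded time intervals, the walk deviates from its mean by order $\sqrt M$ in probability.
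- For $k=1$ the walk is recurrent. Hence, with probability tending to one, the state moves from $(c-1,0,b)$ to $(c,0,b-1)$ before any $B$-completion.

*Part (ii).* Start from $(c-1,a_M,1)$. With probability tending to one, the queue stays between $a_M/2$ and $2a_M$ until the first $B$-completion. Then $k=2$, and the queue is cleared in time $o(1)$, which leads to $(c-1,0,0)$. By the second fact, Boris enters before another $B$-completion. So $\mathsf P(D=1)\to1$. Since $D\le c$, (4.1) gives

$$W(c-1,a_M,1)\to\frac1{c-1}.\tag{4.2}$$

Now start from $(c,0,0)$. At the first $B$-completion, the queue length divided by $M$ is $E_0+o(1)$. While $k\ge1$ servers work on class $A$, this scaled length decreases at limiting speed $k-1$. Hence, for $0\le i\le c-1$,

$$\mathsf P(D>i)\to\mathsf P\Bigl(E_0>\sum_{k=1}^i(k-1)E_k\Bigr)=\prod_{k=1}^i\frac{c-k}{c-k+c(k-1)}=\binom{c-1}{i}\frac1{(c-1)^i}.\tag{4.3}$$

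Summing over $i$ gives $\mathsf ED\to\gamma_c$. By the second fact, the same limit holds from $(c-1,0,1)$. Thus $W(c-1,0,1)\to\gamma_c/(c-1)$, which proves (ii).

*Part (iii).* From $(c,0,0)$, consider the process that jumps by $1/c$ at the first $B$-completion and by $1/(c-1)$ at the second. Its compensator grows at rate at most $1$. So every stopping time satisfies

$$\mathsf E[\sigma\wedge T]\ge r_0\bigl(\mathsf P(T\le\sigma)-\mathsf P(D<2)\bigr).$$

By (4.3), $\mathsf P(D<2)\to0$. Therefore

$$V(c,0,0)\le(r-r_0)^++o(1).\tag{4.4}$$

The second fact gives $V(c-1,0,1)\le V(c,0,0)+o(1)$. Now (iii) follows from (4.2), (4.4) and $V\ge r-W$.

*Part (i).* Let $r_1:=r_0+1/(2c)$. By (4.2) and (4.4), for large $M$ and $r=r_1$ we have

$$cV(c,0,0)<1<cV(c-1,a_M,1).$$

Fix such an $M$. By (3.2), the second inequality gives $V(c,a_M+1,1)>0$. By continuity in $r$,

$$r^*:=\inf\{r>0: V(c,a,1)>0\text{ for some }a\}<r_1.$$

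Take $r=r^*+\eta$ with $0<\eta<r_1-r^*$. Then $U(c,a,1)>0$ for some $a$, and the Lipschitz property gives $V(c,1,1)\le\eta$. Moreover, $V(c,0,0)$ is at most its value at $r_1$. Hence

$$(M+c)\,U(c,0,1)=-1+cV(c,0,0)+MV(c,1,1)<0$$

for small $\eta$.

Finally, Boris needs more than $a'$ completions when $a'$ customers of class $A$ are waiting, and completions occur at rate at most $cM$. By (3.3), $V$ vanishes whenever the $A$-queue is long enough. Thus $U(c,a',1)<0$ for large $a'$. ∎

Theorems 3.3 and 4.2 give $\tau^*(2)=2$.

*Example 4.3.* Take the patient system with $c=2$, $\mu_B=1$ and $\lambda_A=\mu_A=90$. For $j=1$, the walk descends one level before the $B$-completion with probability $z$, where $90(1-z)^2=z$. So $z=9/10$.

From $(1,a,1)$ the chain reaches $(2,0,0)$ with probability $z^{a+1}$. In that case $D=1$ with probability $2/(2+90(1-z))=2/11$. Otherwise it reaches $(1,0,0)$, and $D=1$ with probability $z$. Since $D\in\{1,2\}$, (4.1) gives

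$$W(1,a,1)=\frac{a+2}{90}+\frac{89}{90}\left(\frac{11}{10}+\frac{79}{110}\Bigl(\frac9{10}\Bigr)^{a+1}\right).$$

Boris expects to wait about $1.75$ with no $A$-customer in the queue, and about $1.41$ with seventeen.

## 5 A Lower Bound on the Number of Thresholds

### 5.1 The Construction

Let $n$ be a large integer and $\delta:=n^{-2n}$. We work in the patient system with

$$c\ge\delta^{-(n+1)},\qquad \lambda_A=\delta^{-1},\qquad \mu_A=\delta^{-2},\qquad \mu_B=1/c,\qquad n-\tfrac12\le r\le n+1.$$

Let $k=c-j$ be the number of $A$-customers in service, and $m=k+a$ their total number. We always write $x=\delta m$. Say that Boris is at *level* $i$ if $j+b=c+i-2$. Each $B$-completion lowers the level by one, and no other event changes it. Put

$$V_i(k,m):=V(c-k,\;m-k,\;k+i-2),$$

and define $W_i$ likewise. In particular, $V_1(0,0)=V_0(1,1)=r$. The waiting states at level $i$ with $b\le n-1$ form the set

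$$\mathcal D_i:=\{(k,m):0\le k\le m,\ 2-i\le k\le n+1-i\}.$$

From $s=(k,m)$, an $A$-arrival, an $A$-completion and a $B$-completion lead respectively to

$$s^+=(k,m+1),\qquad s^-=(k\wedge(m-1),m-1),\qquad s^*=((k+1)\wedge m,m).$$

For a function $\phi$ of $(k,m)$, let $\|\phi\|$ be the supremum of $|\phi(k,m)|e^{-x/2}$ over its domain.

**Lemma 5.1.** *For $0\le i\le n$ and $s\in\mathcal D_i$,*

$$W_i(s)\le(i-1)^++3n\delta+2\delta x.\tag{5.1}$$

*For $1\le i\le n$ there is a function $e_i$ on $\mathcal D_i$, with $\|e_i\|\le\delta^n$, such that*

$$V_i(s)=V_{i-1}(s^*)-1+e_i(s)+\frac{V_i(s^+)-V_i(s)}{\delta}-k\,\frac{V_i(s)-V_i(s^-)}{\delta^2}.\tag{5.2}$$

*Proof.* Let $T'$ be the first time the level is at most $1$. Before $T'$, at least $c$ customers are ahead of Boris, so he is waiting. Also $k\le n$, so $B$-completions have rate at least $1-n/c$. Hence $\mathsf ET'\le(i-1)^++\delta\le n$.

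At time $T'$ the expected number of $A$-customers is at most $m+n/\delta$. Afterwards, at least one of them is in service as long as Boris waits. Their number thus has drift at most $\lambda_A-\mu_A\le-1/(2\delta^2)$. So $\mathsf E[T-T']\le2\delta x+2n\delta$, which proves (5.1).

Let $G:=q\,(U-V)$. By (3.2), $G=0$ where $V>0$, and $-1\le G\le0$ elsewhere. Since $B$-completions have rate $1-k/c$, rearranging (3.2) gives (5.2) with

$$e_i(s)=-G-\frac kc\bigl(V_{i-1}(s^*)-V_i(s)\bigr).$$

By (5.1), $V_i(s)\ge\frac12-3n\delta-2\delta x$, which is positive for $x\le1/(8\delta)$. Hence $\|e_i\|\le e^{-1/(16\delta)}+n(n+1)/c\le\delta^n$. ∎

### 5.2 Expansion of the Value

For $i\ge0$ and $k\ge1$, define

$$P_i^k(x):=\sum_{l=0}^i\frac{(-1)^{i-l}x^l}{(i-l)!\,l!\,(k)_l}.$$

Then $P_i^1=(-1)^iL_i/i!$, where $L_i$ is the Laguerre polynomial. Lemma A.1 collects the properties we need. Define also the geometric probabilities $\pi_m:=\delta(1+\delta)^{-m-1}$ for $m\ge0$. Summing geometric series gives

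$$\delta\sum_{l=1}^me^{\delta l/2}\le3e^{\delta m/2},\qquad \sum_{m\ge0}\pi_me^{\delta m/2}\le3.\tag{5.3}$$

The next result says that each $B$-completion that Boris must await shrinks the influence of the present $A$-queue by a factor of order $\delta$. What remains is a polynomial of one degree higher.

**Proposition 5.2.** *For $1\le i\le n$, on the states of $\mathcal D_i$ with $k\ge1$,*

$$\bigl\|V_i(k,m)-V_i(0,0)+\delta^i\bigl(P_i^k(x)-P_i^k(0)\bigr)\bigr\|\le e^{O(n)}\delta^{i+1},$$

*uniformly in $c$ and $r$.*

*Proof.* On these states put $u_i:=V_i-V_i(0,0)$. On all of $\mathcal D_i$ put

$$\phi_i(s):=V_{i-1}(s^*)-1+e_i(s)-V_i(0,0).$$

Define the normalized errors

$$\alpha_i:=\delta^{-i}\bigl\|\phi_i+\delta^{i-1}P_{i-1}^{k+1}(x)\bigr\|,\qquad \beta_i:=\delta^{-i-1}\bigl\|u_i+\delta^i\bigl(P_i^k(x)-P_i^k(0)\bigr)\bigr\|.$$

They are finite because $V$ is bounded. It suffices to prove

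$$\alpha_1=O(n),\qquad \beta_i=O(\alpha_i+n)\quad(i\le n),\qquad \alpha_{i+1}=O(\beta_i+n)\quad(i<n).$$

*First estimate.* We have $\phi_1(s)+1=V_0(s^*)-r+e_1(s)$ and $0\le r-V_0\le W_0$. Lemma 5.1 gives $\alpha_1=O(n)$.

*Second estimate.* For $k\ge1$, let $d(s):=V_i(s)-V_i(s^-)$. Since $(s^+)^-=s$, equation (5.2) becomes

$$k\,d(s)=\delta^2\phi_i(s)-\delta^2u_i(s)+\delta\,d(s^+).$$

Telescoping gives $u_i(k,m)=\sum_{l=1}^md(k\wedge l,l)$, so $\|u_i\|\le3\|d\|/\delta$ by (5.3). Together with $e^{\delta/2}\le2$, this yields $\|d-\delta^2\phi_i/k\|\le5\delta\|d\|$. Hence $\|d\|\le2\delta^2\|\phi_i\|$, and then $\|d-\delta^2\phi_i/k\|\le10\delta^3\|\phi_i\|$. Summing again,

$$\|u_i-\delta\,\mathcal S\phi_i\|\le30\delta^2\|\phi_i\|,\qquad\text{where}\quad \mathcal S\phi(k,m):=\delta\sum_{l=1}^m\frac{\phi(k\wedge l,l)}{k\wedge l}.\tag{5.4}$$

By (5.3), $\|\mathcal S\phi\|\le3\|\phi\|$.

Apply $\mathcal S$ to the function $(k,m)\mapsto P_{i-1}^{k+1}(\delta m)$. Replacing $k\wedge l$ by $k$ changes at most $n$ terms, each by at most $4\delta e^{x/2}$, by Lemma A.1(b). The result is a Riemann sum for

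$$\frac1k\int_0^xP_{i-1}^{k+1}(t)\,dt=P_i^k(x)-P_i^k(0),$$

with error at most $6\delta e^{x/2}$. Also $\|\phi_i\|\le2\delta^{i-1}+\alpha_i\delta^i$. Substituting in (5.4),

$$\beta_i\le30(2+\delta\alpha_i)+3\alpha_i+4n+6.$$

*Third estimate.* Up to an additive constant, $\phi_{i+1}(s)=u_i(s^*)+e_{i+1}(s)$, where $u_i(0,0)=0$. If $m>k$, then $s^*=(k+1,m)$. If $m=k\ge1$, then $s^*=s$ and $x\le n\delta$. In this case Lemma A.1(a,b) gives $|P_i^k(x)-P_i^{k+1}(x)|\le4n\delta e^{x/2}$.

Since $P_i^k(0)$ does not depend on $k$, there is a constant $\kappa$ such that, on all of $\mathcal D_{i+1}$,

$$\bigl\|\phi_{i+1}+\delta^iP_i^{k+1}(x)-\kappa\bigr\|=O\bigl((\beta_i+n)\delta^{i+1}\bigr).\tag{5.5}$$

For $k=0$ the last term of (5.2) is absent. Iterating that equation in $m$, at level $i+1$, gives

$$\sum_{m\ge0}\pi_m\,\phi_{i+1}(0,m)=0.$$

By Lemma A.1(c), $\sum_m\pi_mP_i^1(\delta m)=O(\delta)$. Averaging (5.5) over the states $(0,m)$ with weights $\pi_m$, and using (5.3), we get $\kappa=O((\beta_i+n)\delta^{i+1})$. This proves the third estimate. ∎

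### 5.3 Counting the Thresholds

**Theorem 5.3.** *For all large $n$ and every $c\ge n^{2n(n+1)}$, there are parameters for which $\tau(c,n-1)\ge n/5-2$. Consequently, for all large $c$,*

$$\tau^*(c)\ge\frac16\sqrt{\frac{\log c}{\log\log c}}.$$

*Proof.* We first choose $r$. From level $n$, Boris needs $n-1$ completions of class $B$, which have rate at most $1$. At $r=n-\frac12$, (3.3) therefore gives $V_n(0,0)\le\frac12$. At $r=n+1$, (5.1) gives $V_n(0,0)\ge2-3n\delta$. By continuity we can fix $r$ so that

$$V_n(0,0)=1-\delta^nP_n^1(0).$$

Put $f(m):=V_n(1\wedge m,m)-1$. By Proposition 5.2,

$$|f(m)+\delta^nP_n^1(\delta m)|\le e^{O(n)}\delta^{n+1}e^{\delta m/2}\qquad(m\ge0).\tag{5.6}$$

Write $U(m)$ for $U(c,m,n-1)$. In these states only $A$-arrivals and $B$-completions occur, so (3.2) gives

$$(1+\delta)^{-m}U(m)=\pi_mf(m)+(1+\delta)^{-m-1}U(m+1)^+.$$

Since $U$ is bounded, iteration shows that the left-hand side equals $\sup_{m'>m}\sum_{l=m}^{m'-1}\pi_lf(l)$. Define

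$$\Phi(m):=n!\,\delta^{-n}\sum_{l\ge m}\pi_lf(l).$$

Then $\Phi(m)\to0$ as $m\to\infty$, and

$$U(m)\text{ has the sign of }\ \Phi(m)-\inf_{m'>m}\Phi(m').\tag{5.7}$$

Let $y_m:=m\log(1+\delta)$ and

$$\Psi(y):=(-1)^{n+1}\int_y^\infty e^{-t}L_n(t)\,dt.$$

By (5.3), (5.6) and Lemma A.1(c),

$$\sup_m|\Phi(m)-\Psi(y_m)|\le n!\,e^{O(n)}\delta=o(e^{-6n}).\tag{5.8}$$

Take the points $\xi_1<\dots<\xi_p$ of Lemma A.2, and let $m_h$ be the least $m$ with $y_m\ge\xi_h$. Since $|\Psi'|\le2\,n!$ by Lemma A.1(b), we have $\Phi(m_h)=\Psi(\xi_h)+o(e^{-6n})$. So the numbers $\Phi(m_h)$ alternate in sign, and $m_1<\dots<m_p$. For each $h<p$ there are two cases.

- If $\Psi(\xi_h)>0$, then $\Phi(m_h)>0=\lim_m\Phi(m)$. By (5.7), $U(m_h)>0$.
- If $\Psi(\xi_h)<0$, then Lemma A.2 and (5.8) give $\Phi(m_h)<\inf_{m\ge m_{h+1}}\Phi(m)$. Let $m$ be the last minimizer of $\Phi$ on $[m_h,m_{h+1})$. By (5.7), $U(m)<0$.

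Thus $U(c,\cdot,n-1)$ takes strictly alternating signs at $p-1$ increasing points. By Lemma 4.1 these signs persist for every sufficiently large finite $r_A$. Hence $\tau(c,n-1)\ge p-2\ge n/5-2$.

For the last claim, take $n=\lfloor0.9\sqrt{\log c/\log\log c}\rfloor$. For large $c$ we have $2n(n+1)\log n\le\log c$, and $n/5-2$ exceeds the stated bound. ∎

*Remark 5.4.* The examples do not rely on ties. If $r_A$ differs from all the values $w(j,a)$, then the $N_j$ are locally constant and $U$ is continuous in the parameters. The sign patterns in Theorems 4.2(i) and 5.3 therefore hold on open sets of parameters.

The states used in Theorem 5.3 also occur on the equilibrium path. They have $x=O(n)$, so by (5.1) and Lemma 4.1 all the $B$-customers ahead of Boris strictly prefer to join. From an empty system, such a state is reached by $c$ arrivals of class $B$, then $m$ of class $A$, and then $n-1$ of class $B$.

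## References

Afèche, P. and Sarhangian, V. (2026). Rational abandonment from observable priority queues: Equilibrium strategy, performance, and pricing implications. *Management Sci.* doi:10.1287/mnsc.2023.01924.

Avrachenkov, K. and Yechiali, U. (2026). Equilibrium joining strategies for queues in two-phase random environment. arXiv:2609.32345.

D'Andrea, M. and Scarsini, M. (2025). Strategic queues with priority classes. arXiv:2502.05906. Cited in its 2026 revision.

Davis, R. H. (1966). Waiting-time distribution of a multi-server, priority queuing system. *Oper. Res.*, 14:133–136.

Economou, A. and Manou, A. (2013). Equilibrium balking strategies for a clearing queueing system in alternating environment. *Ann. Oper. Res.*, 208:489–514.

Gail, H. R., Hantler, S. L., and Taylor, B. A. (1988). Analysis of a non-preemptive priority multiserver queue. *Adv. Appl. Probab.*, 20:852–879.

Graham, R. L. (1969). Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, 17:416–429.

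Hassin, R. (2016). *Rational Queueing*. CRC Press.

Hassin, R. and Haviv, M. (2003). *To Queue or Not to Queue*. Kluwer.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Knudsen, N. C. (1972). Individual and social optimization in a multiserver queue with a general cost-benefit structure. *Econometrica*, 40:515–528.

Matano, H. (1982). Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, 29:401–441.

Naor, P. (1969). The regulation of queue size by levying tolls. *Econometrica*, 37:15–24.

Szegő, G. (1975). *Orthogonal Polynomials*. American Mathematical Society, 4th edition.

## Appendix A. Laguerre Polynomials

We use the following facts about $L_n(x)=\sum_{l=0}^n\binom nl(-x)^l/l!$ for $n\ge1$ (Szegő, 1975, Sections 3.3, 5.1 and 6.31):

- It satisfies $(xe^{-x}L_n')'=-ne^{-x}L_n$. In particular, $\int_0^\infty e^{-x}L_n(x)\,dx=0$.
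- It has $n$ simple zeros, all in $(0,4n+3)$.

The two leading coefficients show that the zeros sum to $n^2$.

**Lemma A.1.** *The polynomials $P_i^k$ have the following properties.*

*(a) $P_0^k=1$, $P_i^k(0)=(-1)^i/i!$, and $(P_i^k)'=P_{i-1}^{k+1}/k$ for $i\ge1$.*

*(b) For $x\ge0$, both $|P_i^k(x)|$ and $|(P_i^k)'(x)|$ are at most $2e^{x/2}$.*

*(c) For $0<\delta\le\frac12$ and $y_m=m\log(1+\delta)$, uniformly in $i$ and $m$,*

$$\sum_{l\ge m}\pi_lP_i^1(\delta l)=\int_{y_m}^\infty e^{-y}P_i^1(y)\,dy+O(\delta).$$

*The integral vanishes if $m=0$ and $i\ge1$.*

*Proof.* Part (a) follows from the definition and $(k)_l=k\,(k+1)_{l-1}$. Part (b) follows from (a) and $(k)_l\ge l!\ge2^{l-1}$.

For (c), let $Y$ be exponential with mean $1$, and put $X=\lfloor Y/\log(1+\delta)\rfloor$. Then $X$ has law $\pi$, the events $\{X\ge m\}$ and $\{Y\ge y_m\}$ coincide, and $Y-\delta\le\delta X\le(1+\delta)Y$. By (b),

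$$\mathsf E\bigl|P_i^1(\delta X)-P_i^1(Y)\bigr|\le2\delta\,\mathsf E\bigl[(1+Y)e^{3Y/4}\bigr]=O(\delta).\qquad∎$$

**Lemma A.2.** *Let $n\ge8$ and $\Psi(x)=(-1)^{n+1}\int_x^\infty e^{-t}L_n(t)\,dt$. Let $\xi_1<\dots<\xi_p$ be the zeros of $L_n$ in $[1,\infty)$. Then $p\ge n/5$, the numbers $\Psi(\xi_h)$ alternate in sign, and $|\Psi(\xi_h)|\ge e^{-6n}$. Moreover, for $h<p$,*

$$|\Psi(x)|\le|\Psi(\xi_h)|-e^{-6n}\qquad\text{for all }x\ge\xi_{h+1}.$$

*Proof.* The zeros below $1$ sum to at most $n$. So $p(4n+3)\ge n^2-n$, which gives $p\ge n/5$.

The differential equation gives $n\Psi=(-1)^{n+1}xe^{-x}L_n'$. Since the zeros are simple, the signs of $\Psi(\xi_h)$ alternate. The same identity gives $\Psi''+\Psi'=-n\Psi/x$. Following Sonin's method, define

$$S:=\Psi^2+\frac xn(\Psi')^2,\qquad\text{so that}\qquad S'=\frac{1-2x}{n}(\Psi')^2.$$

Put $A_h:=|\Psi(\xi_h)|$. Since $\Psi'(\xi_h)=0$, we have $A_h^2=S(\xi_h)$.

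Because $S'\ge-2S$, the function $e^{2x}S$ is nondecreasing. At $x=1/(4n)$ we have $L_n(x)\ge2-e^{1/4}\ge\frac12$, and so $e^{2x}S\ge\frac xnL_n^2\ge1/(16n^2)$. Hence

$$A_h\ge\frac{e^{-4n-3}}{4n}\ge n(4n+3)\,e^{-6n}.$$

By the Cauchy–Schwarz inequality and the alternation of signs,

$$A_h^2-A_{h+1}^2\ge\frac1n\int_{\xi_h}^{\xi_{h+1}}(\Psi')^2\,dx\ge\frac{(A_h+A_{h+1})^2}{n(4n+3)}.$$

Thus $A_h-A_{h+1}\ge e^{-6n}$. Finally, $S$ decreases on $[1,\infty)$, so $|\Psi(x)|\le\sqrt{S(x)}\le A_{h+1}$ for $x\ge\xi_{h+1}$. ∎

## Appendix B. Additional Proofs

*Proof of Lemma 4.1.* The expected work ahead of Boris is

$$\ell(j,a,b)=\frac{c-j+a}{\mu_A}+\frac{j+b}{\mu_B}.$$

It is nonnegative, and its jumps and their rates are bounded. Before $T$ its drift is $-c+\rho_A\mathbf 1\{a<N_j\}\le-(c-\rho_A)$. Hence $\mathsf ET<\infty$.

Just after $T$, exactly $c-1$ customers ahead of Boris remain, and $j+b-D$ of them belong to class $B$. So $\ell$ has fallen by $(a+b+1-D)/\mu_A+D/\mu_B$. Optional stopping gives (4.1) in the patient system. For finite $r_A$ it gives the same relation with $\le$ in place of equality.

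Couple the two systems so that they agree until an $A$-customer first balks. In the patient system only finitely many customers arrive before $T$, and $\min_jN_j\to\infty$ as $r_A\to\infty$. Thus the probability $\eta$ that the systems separate before absorption tends to zero.

In either system, Boris can copy a stopping rule from the other and leave at the moment of separation. The two values of $V$ therefore differ by at most $r\eta$. Convergence of $U$ follows from (3.2).

Since $D$ is bounded, $\mathsf ED$ converges as well. The inequality form of (4.1) then bounds $\limsup W$ by its value in the patient system. Fatou's lemma gives the matching bound on $\liminf W$. ∎
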